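\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathcal T}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ln}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Lines in Four Dimensions, Batched Verification and\\ Point Pattern Matching in Time $m^{3/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McAuley, Caetano and Barbosa \cite{MCB} search for an isometric copy of an $n$-point template in an $m$-point planar scene by belief propagation, at a cost of $O(nm^3)$ per iteration. Their optimality guarantee concerns the noiseless case, for which the best published bounds are now roughly $\min(nm^{4/3},m^2)$. We give a deterministic algorithm which lists \emph{all} isometric copies in time $m^{3/2+o(1)}$, whatever the size of the template, and with no general position assumption. The algorithm verifies candidate motions in batches, one coset of a translation or rotation group at a time. We show that $m^{1/2+o(1)}$ cosets always cover so many candidates that the rest can be verified individually. The exponent $1/2$ is optimal. The proof counts the collisions $g(t')=g'(t)$ between copies of the template by turning them into intersections of lines in $\R^4$.
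\end{abstract}

\section{Introduction}

In point pattern matching one looks for a ``template'' $\T$ of $n$ points inside a ``scene'' $\Sc$ of $m\ge n$ points. In the exact isometric version, both sets lie in the plane, and the task is to find an isometry which carries $\T$ onto a subset of $\Sc$.

Caetano et al.\ \cite{CCSB} solved this problem in time $O(nm^4)$ by inference in a graphical model on a globally rigid graph. McAuley, Caetano and Barbosa \cite{MCB} replaced that graph by the square of a cycle. Their main theorem states that belief propagation, at $O(nm^3)$ per iteration, then finds a match of zero distortion whenever one exists. Later models need only one iteration \cite{CM09} or tolerate occlusions \cite{MC12}.

Better bounds come from computational geometry. One can align two template points with all pairs of scene points at the same distance, and test the other points one by one. This takes time $O(nm^{4/3}\log m)$ \cite{ATT,Brass}, improving on the $O(nm^2)$ of \cite{RL}; see \cite{AC} for an overview. The recent power saving for unit distances, due to OpenAI, reduces the number of such pairs by a factor $m^c$, where the explicit value of $c$ in \cite{Sol} is below $10^{-149}$. For translations alone, near-linear time was reached by Cardoze and Schulman \cite{CS} for integer coordinates and by Fischer \cite{Fis} for real ones. For rigid motions Fischer obtains expected time $\tO(m^2)$, where $\tO$ hides logarithmic factors. We know of no published bound which is truly subquadratic for every template size.\footnote{Coordinates here are arbitrary. If they are integers of polynomial size, only $m^{o(1)}$ rotations are possible and the algorithms for translations suffice.}

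In this paper we obtain the guarantee of \cite{MCB}, for all templates, in deterministic time $m^{3/2+o(1)}$ (Theorem~\ref{thm:main}). This improves on all of the bounds above by a power of $m$ once $n\ge m^{0.17}$. The main ingredient is combinatorial. Apart from explicit degenerate cases, $N$ rigid motions acting on $n$ points produce only $(Nn)^{4/3+o(1)}$ collisions $g(t')=g'(t)$. Since many copies of $\T$ in a small scene must collide often, most of them have to lie in a few cosets.

Several ideas are taken from earlier work. Collisions of general affine maps were bounded, with exponent $3/2$, by Aksoy Yazici, Murphy, Rudnev and Shkredov \cite{AMRS}, and we follow them in pairing each map with the argument of the other one. That rich affine maps concentrate in cosets goes back to Elekes \cite{Ele}; see \cite{PRRW} for quantitative forms and \cite{MP} for rigid motions. Our lines are a four-dimensional relative of those of Elekes and Sharir \cite{ES}, and we count their intersections with a theorem of Guth and Zahl \cite{GZ}. The use of power sums to match real point sets is due to Fischer \cite{Fis}.

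\section{Background}

Let $D(\cdot)$ denote the matrix of pairwise distances. The distortion of a map $g:\T\to\Sc$ is $\|D(\T)-D(g(\T))\|_2^2$. It vanishes exactly when $g$ extends to an isometry of the plane. We identify the plane with $\C$, and call $g(t)=ut+v$ with $|u|=1$ a \emph{motion}. A motion is determined by its values at two points. Isometries which reverse orientation are found by repeating the search with a reflected template, so we consider only motions. We assume $2\le n\le m$ and $m\ge4$.

As in \cite{Brass,Fis}, time is measured on a real RAM. We use only the four arithmetic operations and comparisons. For polynomials of degree $k$, multiplication, power series division, interpolation and evaluation at $k$ points all take time $\tO(k)$ \cite{GG}. So does computing the first $k$ power sums $\sum_t c_tt^j$ of at most $k$ weighted numbers, since these are the coefficients of $\sum_t c_t/(1-tX)$.

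We need four results from incidence geometry.

\begin{description}
\item[Equal distances {\cite[Proposition 2.2]{GK}}.] A set of $k$ points in the plane has $O(k^3\log 2k)$ quadruples with $|a-b|=|a'-b'|\neq0$.

\item[Lines in $\R^4$ {\cite[Theorem 1.7]{GZ}}.] Let $\epsilon>0$. For any $k$ lines in $\R^4$ there are two families of irreducible real varieties of degree $O_\epsilon(1)$: at most $k^{1/3}$ of dimension at most three, and at most $k^{2/3}$ of dimension at most two. With $O_\epsilon(k^{4/3+\epsilon})$ exceptions, each point lying on two of the lines lies on two of them which are contained in a common variety from these families.

\item[Points and planes {\cite[Theorem 3]{Rud}}, in dual form.] A collection of $k$ points and planes in $\R^3$, with at most $\kappa\ge1$ of the points on any line, has $O(k^{3/2}+\kappa k)$ incidences.

\item[Semialgebraic graphs {\cite[Theorem 1.1]{FPSSZ}}.] Let a bipartite graph on $k$ points of $\R^2$ be defined by a semialgebraic relation of bounded complexity. If it contains no $K_{s,s}$ for a constant $s$, then it has $O(k^{4/3})$ edges.
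\end{description}

We also use standard facts on semialgebraic sets \cite{BPR}. A set defined by a first-order formula of bounded size has bounded complexity, and if it is finite then it has $O(1)$ elements. If its dimension is at most two, then it splits into $O(1)$ cells, each projecting injectively to a coordinate plane. The last result above therefore also holds when each vertex class lies in such a set. Finally, we use the classical fact that the lines on a surface in $\C^3$ with no planar component form a family of dimension at most one.

\section{An Improved Algorithm}

Our algorithm works with the following families of motions.

\begin{definition}
A translation pencil is the set of all motions with a given value of $u$. A rotation pencil is the set of all motions with $g(c)=c'$, for given $c,c'\in\C$.
\end{definition}

Pencils are cut out by the complex lines of the $(u,v)$-plane. Hence two distinct motions lie in exactly one pencil, and it can be computed in constant time.

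Let $\T_k$ consist of the first $\min(k,n)$ template points, and let $G_k$ be the set of motions which map $\T_k$ into $\Sc$. We compute $G_2,G_4,G_8,\dots$ using Algorithm~\ref{alg}. To \emph{settle} a motion is to decide whether it belongs to $G_{2k}$ and to remove it from the pool $G$.

\begin{algorithm}[ht]
\caption{Computing $G_{2k}$ from $G_k$, for $2\le k<n$}
\label{alg}
\begin{enumerate}
\item Set $G=G_k$ and $j=\min(k,\lfloor\sqrt m\rfloor)$. For each translation pencil with at least $\lceil m/j\rceil$ members of $G$, settle these members as one batch.
\item If $k>\sqrt m$, let $\theta$ run in decreasing order through the powers of two in $[m/k,2m)$, and for each $\theta$:
\begin{enumerate}
\item Split $G$ into at most $\theta$ groups of size at most $\lceil|G|/\theta\rceil$.
\item For any two motions in the same group, enter both in a list belonging to their common pencil. Remove repetitions within each list.
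\item Go through the lists. If more than $\theta$ members of a list are still in $G$, settle them as one batch.
\end{enumerate}
\item Settle each remaining motion $g$ by searching $\Sc$ for the points of $g(\T_{2k})$.
\end{enumerate}
\end{algorithm}

We first show that a batch is cheap.

\begin{lemma}
\label{lem:batch}
Given a set $H$ of motions in one pencil, those with $g(\T)\subseteq\Sc$ can be found deterministically in time $\tO(m+|H|)$.
\end{lemma}

\begin{proof}
For a translation pencil, replace $\T$ by $u\T$, so that $H$ consists of translations. Write points as $(a,b)\in\R^2$. Apply a shear $(a,b)\mapsto(a+\mu b,b)$ to all the data so that the points of $\Sc$ have distinct abscissae; a small enough $\mu>0$ is found by sorting. Let $P(a)=\prod_{s\in\Sc}(a-a_s)$, and let $I$ be the interpolating polynomial with $I(a_s)=b_s$. Then $\phi(a,b)=P(a)^2+(b-I(a))^2$ is nonnegative and vanishes exactly on $\Sc$. So translation by $(a,b)$ succeeds if and only if
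\[
\Phi(a,b)=\sum_{t\in\T}\phi(a+a_t,b+b_t)=0.
\]
The polynomial $\Phi$ is quadratic in $b$. Its coefficients are combinations of $O(1)$ polynomials $\sum_tb_t^e\,f(a+a_t)$, with $e\le2$ and $\deg f\le2m$. The coefficient of $a^j$ in such a polynomial is
\[
\frac1{j!}\sum_k (j+k)!\,f_{j+k}\,\frac{\sigma_k}{k!},\qquad\text{where }\sigma_k=\sum_tb_t^ea_t^k.
\]
One convolution gives all these coefficients, and multipoint evaluation then gives $\Phi$ on $H$.

For a rotation pencil, shift $\T$ and $\Sc$ so that $c=c'=0$. If $0\in\T$, check directly that $0\in\Sc$. For each positive value $r$ of $|t|^2$ on $\T$, form the Laurent polynomial
\[
P_r(z)=\prod_{s\in\Sc,\ |s|^2=r}(z-s)(r/z-\bar s).
\]
On the circle $|z|^2=r$ it equals $\prod|z-s|^2$. So rotation by $u$ maps $\T\setminus\{0\}$ into $\Sc$ if and only if $\sum_{t\ne0}P_{|t|^2}(ut)=0$. The contribution of each $r$ to this Laurent polynomial in $u$ is obtained by multiplying the $j$th coefficient of $P_r$ by $\sum_{|t|^2=r}t^j$. This takes time $\tO(m)$ in total, and we finish by multipoint evaluation.
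\end{proof}

We must now show that there are few batches, and that few motions reach Step 3. Let $G$ be any set of $N\ge1$ motions, and put
\[
Q=Nn,\qquad\kappa=Q^{1/3}.
\]

\begin{definition}
The set $G$ is spread if
\begin{enumerate}
\item[(i)] every translation pencil contains at most $\kappa^2/n$ members of $G$, and
\item[(ii)] either $n\le\kappa$, or every pencil contains at most $\kappa$ members of $G$.
\end{enumerate}
A pair $(g,t)\in G\times\T$ is light if at most $\kappa$ motions $h\in G$ satisfy $h(t)=g(t)$. A collision is an ordered pair of light pairs $(g,t')$, $(g',t)$, possibly equal, with $g(t')=g'(t)$.
\end{definition}

Up to Proposition~\ref{prop:coll} we assume that $G$ is spread. After composing all motions on the left with one rotation, which changes none of these notions, we may also assume that no motion has $u=1$.

Write the points of $\R^4$ as $(\xi,\eta,w)\in\R\times\R\times\C$. A \emph{row} with \emph{label} $\xi_0$ is a line $\{\xi=\xi_0,\ w=p+q\eta\}$, where $p,q\in\C$. A \emph{column} with label $\eta_0$ is a line $\{\eta=\eta_0,\ w=p+q\xi\}$. Each kind of line is thus parametrized by $\R^5$. We also use the coordinates
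\[
x=\frac{\xi+i}{\xi-i},\qquad y=\frac{\eta+i}{\eta-i},\qquad z=\frac{w}{(\xi-i)(\eta-i)},
\]
in which $x$ and $y$ range over the unit circle with $1$ removed. For $g=(u,v)\in G$ and $t\in\T$, define
\[
A(g,t)=\{x=u,\ z=v-yt\},\qquad B(g,t)=\{y=u,\ z=v-xt\}.
\]
Clearing denominators shows that $A(g,t)$ is a row and $B(g,t)$ is a column. Let $\Ln$ be the set of these $2Q$ distinct lines. The lines $A(g,t)$ and $B(g',t')$ meet if and only if $v-u't=v'-ut'$, that is, if and only if
\begin{equation}
\label{eq:meet}
g(t')=g'(t).
\end{equation}
We join them by an \emph{edge} if they meet and both $(g,t')$ and $(g',t)$ are light. Edges are then in bijection with collisions, and exchanging $\xi$ and $\eta$ preserves the whole construction.

An edge is \emph{simple} if no third line of $\Ln$ passes through its meeting point. Distinct simple edges have distinct meeting points, which has two consequences:
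\begin{enumerate}
\item[(S1)] a line has at most one simple edge to lines of any given label;
\item[(S2)] a line not contained in a variety of bounded degree has $O(1)$ simple edges to lines contained in that variety.
\end{enumerate}

\begin{lemma}
\label{lem:simple}
All but $O(Q\kappa\log Q)$ edges are simple.
\end{lemma}

\begin{proof}
Suppose that $r$ rows and $c$ columns of $\Ln$ pass through the meeting point of an edge which is not simple. Then $\max(r,c)\ge2$, so this point carries at most $rc\le2r(r-1)+2c(c-1)$ edges. By symmetry it is enough to count pairs of distinct intersecting rows. Two such rows have the same $u$, and satisfy $|v-v'|=|t-t'|\neq0$. Let $V_u=\{v:(u,v)\in G\}$. By the Cauchy--Schwarz inequality and the bound on equal distances, applied to $V_u$ and to $\T$, there are $O((|V_u|n)^{3/2}\log Q)$ such pairs for each $u$. Now use $|V_u|n\le\kappa^2$ and $\sum_u|V_u|n=Q$.
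\end{proof}

By a \emph{regulus} we mean a surface $w=F(\xi,\eta)$, where $F$ is a complex polynomial of degree at most one in each variable. It contains one row and one column of each label. Two columns with different labels lie in a unique regulus, and this regulus contains every row which meets both of them.

\begin{lemma}
\label{lem:regulus}
A regulus containing both lines of an edge contains at most $\kappa$ rows and at most $\kappa$ columns of $\Ln$.
\end{lemma}

\begin{proof}
The regulus has an equation $z=\alpha+\beta x+\gamma y+\delta xy$. It contains $A(g,t)$ if and only if
\[
v=\alpha+\beta u\qquad\text{and}\qquad t=-\gamma-\delta u.
\]
So each of its rows in $\Ln$ is determined by its motion, and these motions lie in the pencil $g(-\beta)=\alpha$. If $n>\kappa$, there are at most $\kappa$ of them by (ii). If $n\le\kappa$ and $\delta\ne0$, then $t$ determines $g$, so there are at most $n\le\kappa$. If $\delta=0$, let the given edge join $A(g,t)$ to $B(g',t')$. The corresponding condition for columns gives $t'=-\beta$. All the motions in question thus agree with $g$ at $t'$, and $(g,t')$ is light. The argument for columns is symmetric.
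\end{proof}

One kind of hypersurface needs separate treatment.

\begin{lemma}
\label{lem:quadric}
Let $|\nu|=1$, and let $F$ be a real polynomial of degree at most one in each variable. Any $\ell$ lines of $\Ln$ contained in the hypersurface $\re(\bar\nu w)=F(\xi,\eta)$ span $O(\ell\kappa)$ edges.
\end{lemma}

\begin{proof}
Multiplying the equation by $2\nu/((\xi-i)(\eta-i))$ puts it in the form
\[
z+\nu^2xy\bar z=\alpha+\beta x+\gamma y+\delta xy.
\]
Substitute $A(g,t)$ or $B(g',t')$, use $x\bar x=y\bar y=1$, and compare constant terms. For the rows and columns in the hypersurface this gives, respectively,
\begin{equation}
\label{eq:quadric}
g(-\nu^2\bar t-\beta)=\alpha\qquad\text{and}\qquad g'(-\nu^2\overline{t'}-\gamma)=\alpha.
\end{equation}

Suppose first that $n\le\kappa$, and fix a row $A(g,t)$. For a given $t'$, equations \eqref{eq:meet} and \eqref{eq:quadric} prescribe the motion of a neighbor $B(g',t')$ at the points $t$ and $-\nu^2\overline{t'}-\gamma$. If these points differ, there is at most one such neighbor. They coincide for at most one $t'$, and this $t'$ gives at most $\kappa$ neighbors because $(g',t)$ must be light. So every row has at most $n+\kappa\le2\kappa$ edges.

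Suppose now that $n>\kappa$, so that $N<\kappa^2$. By \eqref{eq:quadric} each motion contributes at most one row and one column, and hence $\ell\le2\kappa^2$. Use the coordinates $\xi$, $\eta$ and $\lambda=\im(\bar\nu w)$ on the hypersurface. A row becomes $\{\xi=\xi_0,\ \lambda=p+q\eta\}$ and a column becomes $\{\eta=\eta_0,\ \lambda=p'+q'\xi\}$, now with real parameters. They meet if and only if $p+q\eta_0=p'+q'\xi_0$. This is an incidence between the point $(\xi_0,p,q)\in\R^3$ and a plane, and distinct lines give distinct points and planes.

Consider a collinear set of these points. If $\xi_0$ is constant on it, their motions lie in a translation pencil. Otherwise $p$ and $q$ are affine functions of $\xi_0$. The rows then lie in a regulus, so their motions lie in a rotation pencil, as in the previous proof. The motions are distinct, so by (ii) at most $\kappa$ points are collinear. The bound for points and planes gives $O(\ell^{3/2}+\kappa\ell)=O(\ell\kappa)$ edges.
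\end{proof}

\begin{lemma}
\label{lem:hyper}
Let $Z\subset\R^4$ be the zero set of a nonzero real polynomial $f$ of degree at most $d$. Any $\ell$ lines of $\Ln$ contained in $Z$ span $O_d(\ell\kappa)$ simple edges.
\end{lemma}

\begin{proof}
In this proof ``edge'' means a simple edge between two of the given lines. Each line lies in the zero set of an irreducible factor of $f$. By (S2), all but $O(\ell)$ edges join two lines in the zero set of a common factor. We may therefore assume that $f$ is irreducible over $\R$.

Write $w=w_1+iw_2$. Call a row label $\xi_0$ \emph{flat} if $f(\xi_0,\eta,w_1,w_2)$ is divisible over $\C$ by a polynomial of degree one. This includes the case where it vanishes identically. Define flat column labels in the same way. By symmetry there are two cases.

\medskip\noindent\emph{Case 1: infinitely many row labels are flat.}
Then $f$ involves a variable other than $\xi$, so by Gauss's lemma it is irreducible over the field $K=\R(\xi)$. By quantifier elimination for algebraically closed fields, having a factor of degree one is a Boolean combination of polynomial equations in $\xi$. It holds for infinitely many values of $\xi$, and hence for a transcendental value. So $f$ has a factor of degree one over $\overline K$. Normalize one coefficient of this factor to be $1$. Up to a scalar, $f$ is the product of its distinct conjugates. A zero of $f$ in $K^3$ is a zero of one conjugate, hence of all of them, and hence of their sum. That sum is a nonzero polynomial over $K$ of degree at most one.

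Every column $\{\eta=\eta_0,\ w=p+q\xi\}$ in $Z$ gives a zero of $f$ in $K^3$. Clearing denominators, we find $\nu\in\C[\xi]$ and $a,b\in\R[\xi]$, not all zero, such that every column in $Z$ satisfies
\begin{equation}
\label{eq:linear}
\re\bigl(\overline{\nu(\xi)}\,(p+q\xi)\bigr)=a(\xi)+b(\xi)\eta_0\qquad\text{for all }\xi\in\R.
\end{equation}
By (S1) we may assume that these columns have at least two labels, which forces $\nu\neq0$. We may also ignore rows with at most one edge.

Suppose that $\nu=\nu_0\rho$, with $|\nu_0|=1$ and $\rho\in\R[\xi]$. Applying \eqref{eq:linear} to two labels shows that $a/\rho$ and $b/\rho$ are affine in $\xi$. So all the columns lie in the hypersurface $\re(\bar\nu_0w)=(a+b\eta)/\rho$. Along a row this equation is affine in $\eta$, so every row with two edges lies in the hypersurface as well. Lemma~\ref{lem:quadric} now applies.

Suppose that $\nu$ is not of this form. Take a row with label $\xi_0$, and two of its neighbors. They have different labels, and the regulus through them contains the row. Since \eqref{eq:linear} is affine in $(\eta_0,p,q)$, it holds for all columns of this regulus. Compare any other neighbor with the column of the regulus which has the same label. Both pass through the same point of the row, so their $w$-coordinates differ by $q_0(\xi-\xi_0)$ for some $q_0\in\C$. By \eqref{eq:linear}, $\re(\overline{\nu(\xi)}q_0)$ vanishes identically, and our assumption on $\nu$ gives $q_0=0$. All neighbors of the row thus lie in this regulus. By Lemma~\ref{lem:regulus} there are at most $\kappa$ of them.

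\medskip\noindent\emph{Case 2: finitely many labels of each kind are flat.}
Their number is then $O(1)$. By (S1), discarding the lines with flat labels loses $O(\ell)$ edges. Let $Y\subset\R^5$ be the set of all rows in $Z$, whether in $\Ln$ or not, whose label is not flat. Let $Y'$ be the corresponding set of columns. The rows with a given label lie on a surface with no planar component, so they form a family of dimension at most one. Hence $Y$, and likewise $Y'$, is a semialgebraic set of bounded complexity and dimension at most two.

Call a point an \emph{apex} if it lies on infinitely many members of $Y\cup Y'$. Any other point lies on at most $c=O(1)$ members. A point on infinitely many members of $Y$ is the vertex of a cone which is an irreducible complex component of the slice $\xi=\xi_0$ through it. An irreducible cone with two vertices is a plane, so each slice has at most $d$ such points. Each row thus has at most $d$ edges at such points, and the same holds for columns and $Y'$. We discard the $O(\ell)$ edges which meet at an apex.

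Call a row and a column \emph{ruled} if some regulus contained in $Z$ contains both. Consider a row with at least two remaining edges, whose columns have labels $\eta_1\ne\eta_2$. A regulus in $Z$ containing this row is determined by its own columns of labels $\eta_1$ and $\eta_2$. These belong to $Y'$ and pass through the two meeting points. So there are at most $c^2$ such reguli, and by Lemma~\ref{lem:regulus} the row has at most $c^2\kappa$ ruled edges.

The edges still uncounted belong to the following semialgebraic graph on the given lines: a row and a column are adjacent if they meet, their meeting point is not an apex, and they are not ruled. We claim that this graph has no $K_{s,s}$ for $s=cd+1$. Lines with a common label and a common neighbor pass through one point, so each side of a $K_{s,s}$ would have at least $d+1$ labels. Take the regulus $w=F(\xi,\eta)$ through two of its columns with different labels. It contains all $s$ rows. The polynomial $f(\xi,\eta,\re F,\im F)$ has degree at most $d$ in $\xi$, and vanishes identically in $\eta$ for $d+1$ values of $\xi$. So the regulus lies in $Z$, and these rows and columns are ruled, a contradiction. The bound for semialgebraic graphs now gives $O(\ell^{4/3})$ edges. This is $O(\ell\kappa)$ because $\ell\le2Q$.
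\end{proof}

For surfaces a stronger estimate is needed.

\begin{lemma}
\label{lem:surface}
Let $\Sigma\subset\R^4$ be an irreducible real variety of bounded degree and dimension at most two, containing $\ell$ lines of $\Ln$. These lines span $O(\ell+\kappa^2)$ simple edges.
\end{lemma}

\begin{proof}
If $\Sigma$ lies in a regulus, Lemma~\ref{lem:regulus} gives at most $\kappa^2$ edges. If $\xi$ is constant on $\Sigma$, it contains no column. Assume that neither holds. Each slice $\xi=\xi_0$ is a proper subvariety of $\Sigma$, and so contains finitely many lines. The set $Y\subset\R^5$ of all rows in $\Sigma$ is therefore a variety of dimension at most one, with $O(1)$ irreducible components.

The members of $Y$ which meet a given column form a subvariety. So a column either meets $O(1)$ members of $Y$, or meets all members of some infinite component. Suppose that two columns with different labels met all members of the same infinite component. The regulus through them would share infinitely many lines with $\Sigma$, and would therefore contain $\Sigma$. Hence the columns of the second kind have only $O(1)$ labels. By (S1) there are $O(\ell)$ simple edges in all.
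\end{proof}

These lemmas combine to bound the number of collisions.

\begin{proposition}
\label{prop:coll}
If $G$ is spread, then there are $O_\epsilon(Q^{4/3+\epsilon})$ collisions, for every $\epsilon>0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:simple} it is enough to count simple edges. Apply the theorem on lines in $\R^4$ to $\Ln$. It gives $O(Q^{1/3})$ varieties $M_j$ of dimension at most three, and $O(Q^{2/3})$ distinct varieties $\Sigma_j$ of dimension at most two. Only two lines pass through the meeting point of a simple edge. So, with $O(Q^{4/3+\epsilon})$ exceptions, the two lines of a simple edge lie together in one of these varieties.

Assign each line to the first $M_j$ containing it, if there is one. By Lemma~\ref{lem:hyper}, $O(Q\kappa)$ simple edges join lines assigned to the same variety. If the lines of an edge are assigned to $M_j$ and $M_{j'}$ with $j<j'$, then the second line is not contained in $M_j$. By (S2) there are $O(Q\cdot Q^{1/3})$ such simple edges.

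Any two of the $\Sigma_j$ intersect in dimension at most one, and so share $O(1)$ lines. If $\Sigma_j$ contains $\ell_j$ lines of $\Ln$, inclusion--exclusion therefore gives $\sum_j\ell_j\le2Q+O(Q^{4/3})$. By Lemma~\ref{lem:surface}, the $\Sigma_j$ account for $O(\sum_j\ell_j+Q^{2/3}\kappa^2)=O(Q^{4/3})$ simple edges.
\end{proof}

\begin{proposition}
\label{prop:cover}
Let $G$ be a set of motions which map $\T$ into $\Sc$, and let $\theta\ge m/n$. Suppose that every translation pencil contains at most $\theta$ members of $G$. If $n>\sqrt m$, suppose the same of every rotation pencil. Then $|G|=O_\epsilon(\theta\,m^{1/2+\epsilon})$ for every $\epsilon>0$.
\end{proposition}

\begin{proof}
Keep each motion independently with probability $p=m/(n\theta)$. Each pencil covered by the hypothesis keeps at most $m/n$ motions in expectation. By the Chernoff bound, it keeps more than $\theta'=6(m/n)\log_2m$ with probability at most $2^{-\theta'}\le m^{-6}$. Since $|G|\le m^2$, at most $m^4$ pencils contain two members of $G$. Also, at least $\lfloor p|G|\rfloor$ motions are kept with probability at least $1/2$. So there is a subset $G'\subseteq G$ of size $N\ge p|G|-1$ with at most $\theta'$ members in each pencil covered by the hypothesis.

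We have $|G|\le(N+1)n\theta/m$, so it is enough to prove that $Q=Nn$ is $O(m^{3/2+\epsilon})$. We may assume that
\[
\kappa=Q^{1/3}\ge6\sqrt m\log_2m.
\]
Then $\theta'n\le\kappa^2$, so $G'$ satisfies (i). If $n>\sqrt m$, then $\theta'\le\kappa$. In this case (ii) holds and all pairs in $G'\times\T$ are light.

If $n\le\sqrt m$, then (ii) holds because $n\le\kappa$, and we have $N\ge4m$. Fix distinct $t,t^*\in\T$, and for $s\in\Sc$ let
\[
\Sc_s=\{g(t^*):g\in G',\ g(t)=s\}.
\]
Its size is the number of motions in $G'$ with $g(t)=s$. These sets lie on distinct circles, so any two share at most two points. Any $h$ of them therefore have total size at most $m+h(h-1)$. Taking $h=\lceil\sqrt m\rceil$ shows that fewer than $\sqrt m$ of them have size above $2\sqrt m$. Those which do thus have total size at most $2m$. So for each $t$ at most $2m\le N/2$ pairs $(g,t)$ fail to be light.

In both cases $G'$ is spread and has at least $Q/2$ light pairs. Their images lie in $\Sc$, so by the Cauchy--Schwarz inequality there are at least $Q^2/(4m)$ collisions. Proposition~\ref{prop:coll} gives $Q^{2/3}=O(mQ^{\epsilon/5})$. Since $Q\le m^3$, it follows that $Q=O(m^{3/2+\epsilon})$.
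\end{proof}

This brings us to the main theorem.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm which, given any planar sets $\T$ and $\Sc$ of $n$ and $m$ points with $2\le n\le m$, lists all isometries $g$ with $g(\T)\subseteq\Sc$ in time $m^{3/2+o(1)}$. In particular, whenever $\Sc$ contains an isometric instance of $\T$, it finds a match with $\|D(\T)-D(g(\T))\|_2^2=0$.
\end{theorem}

\begin{proof}
The members of $G_2$ correspond to the ordered pairs of scene points at distance $|t_1-t_2|$. Draw the circle of this radius about each scene point, and split the circles into $O(\sqrt m)$ groups of size $O(\sqrt m)$. The circles of one group have $O(m)$ intersecting pairs, and hence $O(m)$ incidences with $\Sc$. A plane sweep finds these in time $O(m\log m)$. So $|G_2|=O(m^{3/2})$, and $G_2$ is found in time $\tO(m^{3/2})$.

We then run Algorithm~\ref{alg} $O(\log n)$ times. It is correct because $G_{2k}\subseteq G_k$ and every motion is settled. Fix $\epsilon>0$ and consider one run.

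In Step 1, choose $\lceil m/j\rceil$ motions from each batch. Apply Proposition~\ref{prop:cover} to the chosen motions, with the template $\T_j$ and $\theta=\lceil m/j\rceil$. Since $j\le\sqrt m$, no hypothesis on rotation pencils is needed. It follows that there are $O(m^{1/2+\epsilon})$ batches. The same proposition shows that $O(m^{3/2+\epsilon}/j)$ motions remain. This is $O(m^{3/2+\epsilon}/k)$ if $k\le\sqrt m$, and $O(m^{1+\epsilon})$ otherwise.

In Step 2, we claim that after the round with parameter $\theta$, each pencil contains at most $2\theta$ members of $G$. Indeed, at most one of its members in each group is missing from its list, and at most $\theta$ members of the list survive. So each round after the first starts with at most $4\theta$ members in every pencil. This also holds in the first round, where $\theta\ge m$, because a member of a pencil is determined by the image of one suitable point of $\T_k$.

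Proposition~\ref{prop:cover}, with the template $\T_k$, now gives $|G|/\theta=O(m^{1/2+\epsilon})$ at the start of each round. The round forms at most $|G|/\theta$ batches. It examines at most $|G|^2/\theta=O(m^{3/2+2\epsilon})$ pairs, from which the lists are built by sorting. There are $O(\log m)$ rounds. The last has $\theta<2m/k$, so one more application of the proposition shows that $O(m^{3/2+\epsilon}/k)$ motions remain.

In either case, Step 3 spends time $O(k\log m)$ on each of $O(m^{3/2+\epsilon}/k)$ motions. There are $\tO(m^{1/2+\epsilon})$ batches in the run, of total size at most $|G_2|$. By Lemma~\ref{lem:batch} they take time $\tO(m^{3/2+\epsilon})$. The total time is thus $\tO(m^{3/2+2\epsilon})$. The algorithm does not depend on $\epsilon$, which gives the theorem.
\end{proof}

\section{Examples}

Our first example shows that both propositions have optimal exponents. Let $\T$ be the set of $n$th roots of unity, let $\Sc$ be any set of $m=n^2$ points containing $\T+\T$, and let $G=\{(u,v):u,v\in\T\}$. Every member of $G$ maps $\T$ into $\Sc$, and every pencil contains at most $\theta=n=m/n$ of them. Yet $|G|=\theta\sqrt m$. Here $Q=n^3$ and $\kappa=n$, the set $G$ is spread, all pairs are light, and there are at least $Q^2/m=Q^{4/3}$ collisions.

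Our second example concerns the hypothesis of the rigidity argument in \cite{MCB}, namely that no three points are collinear. Take eight points in four consecutive pairs, with generic abscissae, and give the pairs the heights $0,1,4,3$. Now change the heights to $0,1,-2,-3$. Neither configuration has three collinear points. Every edge of the squared $8$-cycle lies within a pair or joins cyclically consecutive pairs, so it keeps its length. But the distances between the first and third pairs change. In a scene containing both configurations, the model of \cite{MCB} therefore has an optimal assignment which is not isometric. That model thus needs a stronger hypothesis than general position, whereas Theorem~\ref{thm:main} needs none.

\section{Conclusions}

All isometric copies of a planar template can be listed deterministically in time $m^{3/2+o(1)}$, for a template of any size and shape. The saving comes from verifying whole pencils of motions at once, together with a sharp bound on the number of pencils required. The result is a worst-case bound in exact arithmetic. Like the main theorem of \cite{MCB}, it gives no guarantee under noise, and we have not run experiments. For $n\le m^{1/6}$ the alignment bound remains at least as good. Our first example shows that the covering bound cannot be improved, but it is not a lower bound for the matching problem. We leave open whether time $m^{4/3+o(1)}$, which is known for two-point templates, is possible for all templates.

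\end{document}
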